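# The Condition Number Sets the Precision of Training-Free Generalization Estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

Training-free neural architecture search (NAS) ranks architectures by quantities computed at initialization. Shu et al. (2022) support this practice with a generalization gap of $O(\kappa/\mathcal M)$, where $\kappa$ is the condition number of the neural tangent kernel (NTK) matrix and $\mathcal M$ is a training-free metric. Their bound is one-sided, and it hides a factor $\sqrt m$ for $m$ samples. This paper determines how precisely the generalization error can be predicted in the same kernel regime. We prove that *(a)* at convergence, the closed-form leave-one-out score predicts this error to within $\widetilde O(\kappa^{1/4}/\sqrt m)$, with no assumption on the data beyond a bound on $\kappa$, *(b)* no estimator improves this rate by more than logarithmic factors, and *(c)* for most sample sizes, $\kappa^{1/4}$ can be replaced by $\sqrt{\ln\kappa}$. The proof uses a reciprocity between the influences of two data points in place of algorithmic stability. A complementary high-probability bound covers finite training times.

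## 1 Introduction

Training every candidate in a search space is expensive, so many NAS methods score candidates from their gradients at initialization [2]. Shu, Dai, Wu and Low [1] gave a common analysis of such scores. Their main result, Theorem 2, states that a sufficiently wide network trained by gradient descent satisfies
$$\mathcal L_{\mathcal D}(f_t)\le \mathcal L_S(f_t)+O(\kappa/\mathcal M)\tag{1}$$
with high probability.

This guarantee has three limitations. First, the leading gap term in its proof is a constant multiple of $\kappa\sqrt m/\mathcal M_{\rm Trace}$, where $\mathcal M_{\rm Trace}^2$ is the mean eigenvalue of the NTK matrix. The theorem assumes that the least eigenvalue is at most one, so $\kappa\sqrt m/\mathcal M_{\rm Trace}\ge\sqrt{\kappa m}$. Second, upper bounds alone cannot certify that one architecture is better than another. Third, no lower bound shows what the dependence on $\kappa$ should be.

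We address these limitations with a two-sided estimate. We first connect the accuracy of a leave-one-out metric to the partial correlations of the NTK matrix (Sec. 4.1). This yields our main theorem, an error of $\widetilde O(\kappa^{1/4}/\sqrt m)$ at convergence (Sec. 4.2). We then prove that this rate is minimax optimal, and that it can be attained at only a few sample sizes when $\kappa$ is large (Sec. 4.3). Finally, we treat finite training times (Sec. 4.4) and derive a guarantee for architecture selection (Sec. 5).

## 2 Related Works

**Generalization in the kernel regime.** Arora et al. [3] and Cao and Gu [4] bound the error by a multiple of $\sqrt{y^\top\Theta^{-1}y/m}$, where $\Theta$ is an NTK matrix. This term does not vanish under label noise [5]. Chen et al. [6] give a trajectory-dependent bound whose NTK corollary has order $\sqrt\kappa$ at convergence. Rangamani et al. [7] control the stability of kernel interpolation through the condition number. These are upper bounds on the error and need not approach it. Gastpar et al. [8] show that uniformly tight bounds cannot exist in general overparameterized settings.

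**Leave-one-out estimates.** The metric we analyze is classical, and Bachmann et al. [9] proposed it as a generalization measure for the NTK. Our contribution is its error analysis. Guarantees for cross-validation of ridgeless regression [10, 11] assume independent coordinates or concentration of the features. Patil et al. [12] prove consistency along gradient descent under a transport inequality, proportional dimensions and a bounded total step size. Distribution-free analyses [13, 14] require stability, meaning that a single training point has little effect on the loss. Our main theorem assumes none of these conditions.

**Techniques.** We use the covariance identity behind the classical stability arguments [13]. Its Gaussian counterpart is the second-order Stein formula [15]. The finite-time bound uses a discrete Meyer-type inequality, which we prove by Lust-Piquard's matrix method [16, 17]. Related moment bounds under uniform stability appear in [18, 19].

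## 3 Notations and Backgrounds

### 3.1 Neural Tangent Kernel

Let $f(x,\theta)$ be a network with scalar output, and let $S$ consist of $m\ge3$ independent samples from $\mathcal D$. We condition on the initialization $\theta_0$, which is independent of $S$. A data point $a$ is described by
$$\phi_a=\nabla_\theta f(x_a,\theta_0),\qquad b_a=y_a-f(x_a,\theta_0).$$
For a set $T$ of points, let $\Phi_T$ have rows $\phi_a^\top$, and put $\Theta_T=\Phi_T\Phi_T^\top$ and $C_T=\Phi_T^\top\Phi_T$. We write $T+a$ and $T-a$ for insertion and deletion. The NTK matrix $\Theta=\Theta_S$ [20] has extreme eigenvalues $\lambda_{\min}$ and $\lambda_{\max}$.

Gradient descent on the linearized network, with square loss and learning rate $\eta$, follows
$$w_0(T)=0,\qquad w_{t+1}(T)=w_t(T)+\tfrac\eta m\Phi_T^\top\big(b_T-\Phi_Tw_t(T)\big).$$
For $T\subseteq S$ and $\eta\lambda_{\max}\le m$, it converges to $w_\infty(T)=\Phi_T^\top\Theta_T^{\dagger}b_T$. The prediction is $f_t^{\rm lin}(x)=f(x,\theta_0)+\nabla_\theta f(x,\theta_0)^\top w_t(S)$.

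The proof of (1) uses a bounded Lipschitz loss. We accordingly measure errors by
$$\ell(r)=\tfrac12\min\{r^2,1\},\qquad \mathcal L_{\mathcal D}(g)=\mathbb E_{(x,y)\sim\mathcal D}\,\ell(y-g(x)),$$
which agrees with the square loss whenever prediction and label lie in $[0,1]$.

We state our results for $f_t^{\rm lin}$. Since $\ell$ is 1-Lipschitz, every upper bound holds for the trained network $f_t$ after adding
$$\varepsilon_{\rm lin}=\mathbb E_x\min\Big\{1,\sup_t|f_t(x)-f^{\rm lin}_t(x)|\Big\},$$
or its expectation. This is the finite-width term, which [1] bounds by $O(n^{-1/2})$ at width $n$ using [21, Theorem H.1]. We leave this term unchanged.

### 3.2 Training-Free Quantities

**Condition numbers.** Alongside $\kappa=\lambda_{\max}/\lambda_{\min}$, we use
$$\bar\kappa=\max_a\Theta_{aa}/\lambda_{\min}\le\kappa .$$
Both are infinite for a singular matrix. The difference between them can be large. Suppose that $\Theta_{ac}=\sum_p\alpha_p(x_a^\top x_c)^p$ for unit inputs, with $\alpha_p\ge0$ and $\sum_p\alpha_p=1$. If some $p$ satisfies $|x_a^\top x_c|^p\le1/(2m)$ for all $a\ne c$, then Gershgorin's theorem gives $\bar\kappa\le2/\alpha_p$, whereas $\kappa\ge\alpha_0m$.

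**Leave-one-out metric.** Define
$$\mathcal M_{\rm LOO}(t)=\frac1m\sum_{a\in S}\ell\big(b_a-\phi_a^\top w_t(S-a)\big).$$
It depends on the data only through $\Theta$ and $b_S$. When $\Theta$ is invertible, the standard shortcut formula (see [9]) gives
$$\mathcal M_{\rm LOO}(\infty)=\frac1m\sum_{a\in S}\ell\left(\frac{(\Theta^{-1}b_S)_a}{(\Theta^{-1})_{aa}}\right).$$
Its cost is one matrix inversion. We denote its accuracy at sample size $m$ by
$$\Delta_m=\mathbb E\,\big|\mathcal L_{\mathcal D}(f^{\rm lin}_\infty)-\mathcal M_{\rm LOO}(\infty)\big|.$$
Throughout, $\lesssim$ and $\gtrsim$ hide only absolute constants.

## 4 Theoretical Analyses of Training-Free Estimation

### 4.1 Connection to Partial Correlations

Given a set $W$ and a point $a\notin W$, let $\psi_a$ be the component of $\phi_a$ orthogonal to the features in $W$. For distinct $a,c\notin W$, define
$$s_a=\|\psi_a\|,\qquad \rho_{ac}=\frac{\psi_a^\top\psi_c}{s_as_c}.$$
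Let $\varrho_j=\mathbb E\rho_{ac}^2$ when $|W|=j$ and all points are independent samples.

**Proposition 1.** *If the features of $m+1$ samples are almost surely linearly independent, then*
$$\Delta_m\lesssim(\ln m)^2\sqrt{1/m+\varrho_{m-2}+\varrho_{m-1}}.$$

The proof is in Appendix A.1. The right side does not involve the labels, even though a point $c$ with a huge residual may change the loss at $a$ by a constant. The reason is that $a$ then has almost no effect on the loss at $c$. The product of the two effects is $O(\rho_{ac}^2)$, and it is this product that enters the variance.

### 4.2 A Two-Sided Generalization Bound

For $k\ge1$, let $\mathfrak D_m(k)$ be the class of all laws of $(\phi,b)$, in any dimension, under which the NTK matrix of $m+1$ samples has $\bar\kappa\le k$ with probability at least $1-1/m$.

**Theorem 1.** *For every law in $\mathfrak D_m(k)$,*
$$\mathbb E\,\big|\mathcal L_{\mathcal D}(f^{\rm lin}_\infty)-\mathcal M_{\rm LOO}(\infty)\big|\lesssim\frac{k^{1/4}(\ln m)^{5/2}}{\sqrt m}.$$

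The proof is in Appendix A.2. No moments of the features or labels are required, and the error vanishes whenever $k=o(m^2/\ln^{10}m)$.

To compare with (1), note that the training error is zero at convergence when $\Theta$ is invertible. Markov's inequality then gives, with probability at least $1-\delta-1/m$,
$$\mathcal L_{\mathcal D}(f^{\rm lin}_\infty)=\mathcal L_S(f^{\rm lin}_\infty)+\mathcal M_{\rm LOO}(\infty)\pm\widetilde O\left(\frac{k^{1/4}}{\delta\sqrt m}\right).$$
Thus the metric identifies the gap itself. On this event, no valid upper bound on the same error, including those obtained by the methods of [1, 3, 4, 6], can be smaller than ours by more than twice the remainder.

### 4.3 The Optimal Dependence on the Condition Number

The exponent $1/4$ cannot be lowered by choosing another metric, or by training the model.

**Theorem 2.** *There are absolute constants $k_0,m_0$ such that the following holds for $m\ge m_0$ and $k_0\le k\le m^2/\ln^2m$. For every estimator $\widehat{\mathcal L}$ based on $(\Phi_S,b_S)$,*
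$$\sup_{\mathfrak D_m(k)}\ \mathbb E\,\big|\mathcal L_{\mathcal D}(f^{\rm lin}_\infty)-\widehat{\mathcal L}\big|\gtrsim\frac{k^{1/4}}{\sqrt m}.$$
*This remains true if the class is defined with $\kappa$ in place of $\bar\kappa$.*

The proof is in Appendix A.3. Theorems 1 and 2 determine the minimax precision as $k^{1/4}/\sqrt m$, up to logarithmic factors.

The hard distribution depends on $m$. The next theorem shows that one distribution cannot be hard at many sample sizes.

**Theorem 3.** *For every law in $\mathfrak D_m(k)$,*
$$\sum_{j=3}^m\Delta_j^2\lesssim(\ln m)^4\ln(mk).$$
*Hence, for every $\varepsilon\in(0,1)$, all but at most $\varepsilon m$ sample sizes $j\in[3,m]$ satisfy*
$$\Delta_j\lesssim(\ln m)^2\sqrt{\frac{\ln(mk)}{\varepsilon m}}.$$

The proof is in Appendix A.4. At most sample sizes, a condition number polynomial in $m$ therefore costs only a logarithmic factor.

### 4.4 A Guarantee at Finite Training Times

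Since (1) also concerns finite $t$, we add a bound for that case. It has a larger exponent, but it uses only the observed NTK matrix and depends polylogarithmically on the confidence level. Put
$$t_*=\min\Big\{t,\frac m{\eta\lambda_{\min}}\Big\},\qquad \kappa_t=\frac{\eta t_*}m\max_a\Theta_{aa}\le\bar\kappa .$$

**Theorem 4.** *Fix any $\mathcal D$, $\eta>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the following holds. If $\eta\lambda_{\max}\le m$ and $|b_a|\le1$ for all $a\in S$, then for all $t\in\{1,2,\dots,\infty\}$ with $t_*<\infty$,*
$$\big|\mathcal L_{\mathcal D}(f^{\rm lin}_t)-\mathcal M_{\rm LOO}(t)\big|\le C\,\frac{(1+\kappa_t)^{3/2}\ln^8(mt_*/\delta)}{\sqrt m},$$
*where $C$ is an absolute constant.*

The proof is in Appendix A.5. Both conditions on the sample follow from the hypotheses of (1).

## 5 Architecture Selection

Two-sided estimates control the loss incurred by selecting an architecture without training. Let $\mathcal P$ be a finite pool and $t$ a training time, both chosen independently of $S$. For $\mathcal A\in\mathcal P$, let $\mathcal E(\mathcal A)$ be the bound of Theorem 4 with $\delta/|\mathcal P|$ in place of $\delta$.

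**Corollary 1.** *Let $\widehat{\mathcal A}$ minimize $\mathcal M_{\rm LOO}(t)+\mathcal E$ over $\mathcal P$. With probability at least $1-\delta$, if all candidates meet the conditions of Theorem 4, then*
$$\mathcal L_{\mathcal D}(f^{\rm lin}_{t,\widehat{\mathcal A}})\le\min_{\mathcal A\in\mathcal P}\Big\{\mathcal L_{\mathcal D}(f^{\rm lin}_{t,\mathcal A})+2\mathcal E(\mathcal A)\Big\}.$$

To obtain it, take a union bound over $\mathcal P$, and apply the upper estimate to $\widehat{\mathcal A}$ and the lower estimate to each competitor.

## 6 Conclusion & Discussion

In the kernel regime, the condition number governs how precisely the generalization error can be known at initialization. At convergence, the optimal precision is $\kappa^{1/4}/\sqrt m$ up to logarithms, and a closed-form metric attains it.

Some questions remain. The lower bound uses labels of size about $k^{1/4}$, so it does not settle the best exponent for labels in $[0,1]$. We do not claim that the exponent $3/2$ in Theorem 4, or any logarithmic factor, is optimal. Our results describe a trained network only when $\varepsilon_{\rm lin}$ is small, and we have not tested the selection rule on NAS benchmarks.

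## Appendix A: Proofs

We write $\wedge$ and $\vee$ for minimum and maximum. The operator $\mathbb E_a$ integrates over point $a$ alone, and the index $0$ denotes a fresh sample. Auxiliary notation is local to each subsection.

### A.1 Proof of Proposition 1

We rank points by the size of their standardized residuals. The loss on each dyadic range of ranks is then compared with a count of points of lower rank, which have little influence on that range.

**Adding one point.** For $a\notin T$, let $s_a(T)$ be the distance from $\phi_a$ to the span of the features in $T$, and define
$$r_a(T)=b_a-\phi_a^\top w_\infty(T),\quad \ell_a(T)=\ell(r_a(T)),\quad e_a(T)=\frac{r_a(T)}{s_a(T)},\quad v_a(T)=|e_a(T)|+\frac1{\|\phi_a\|}.$$
Fix $W$ and distinct $a,c\notin W$. Quantities without an argument are evaluated at $W$, and primed quantities at $W+c$. Write $\rho=\rho_{ac}$. Since $w_\infty(W+c)=w_\infty(W)+r_c\psi_c/s_c^2$,
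$$r_a'=r_a-\rho s_ae_c,\qquad s_a'=s_a\sqrt{1-\rho^2},\qquad e_a'=\frac{e_a-\rho e_c}{\sqrt{1-\rho^2}}.\tag{2}$$

The loss satisfies $|\ell(r+x)-\ell(r)|\le4|x|/(1+|r|)$. For $|r|\le3$, this follows from Lipschitz continuity. For $|r|>3$, a nonzero difference requires $|x|\ge|r|-1\ge(1+|r|)/2$. As $s_a\le\|\phi_a\|$, we obtain
$$|\ell_a'-\ell_a|\le4|\rho|\,v_c/v_a.\tag{3}$$

Moreover, for $\sigma\in(0,1]$ and $x\ge0$,
$$1\wedge\left|\ln\frac{(\sigma v_a')\vee x}{(\sigma v_a)\vee x}\right|\le4\left(\frac{|\rho|v_c}{(\sigma v_a)\vee x}+\rho^2\right).\tag{4}$$
This is trivial if $|\rho|>1/2$. Otherwise (2) gives $|v_a'-v_a|\le\rho^2v_a+2|\rho|v_c$, and we apply $1\wedge|\ln(1+y)|\le2|y|$.

**Randomized ranks.** Let $\beta=\ln m\ge1$. Attach to every point $a$ an independent uniform mark $U_a\in(0,1)$, regarded as part of that point. Define
$$\tau_a(T)=U_a^{1/(2\beta)}v_a(T),\qquad F_T(x)=\mathbb P_0\big(\tau_0(T)\le x\big)=\mathbb E_0\left(\frac x{v_0(T)\vee x}\right)^{2\beta}.$$
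The function $\ln F_T$ is $2\beta$-Lipschitz in $\ln x$. In particular $F_T$ is continuous, so the rank $q_a(T)=F_T(\tau_a(T))$ is uniform on $[0,1]$ given $T$.

Fix $\alpha\in(0,2]$. Put $G=1\wedge(F_W/\alpha)$, $G'=1\wedge(F_{W+c}/\alpha)$ and $\bar\rho_c=(\mathbb E_0\rho_{0c}^2)^{1/2}$. We claim that for all $x>0$,
$$|G'(x)-G(x)|\lesssim\beta\left(\frac{\bar\rho_cv_c}{x\sqrt\alpha}+\frac{\bar\rho_c^2}\alpha\right).\tag{5}$$
Indeed, let $h=(x/(v_0\vee x))^\beta\in[0,1]$. By (4), $|h'-h|\le4\beta(|\rho_{0c}|v_c/x+\rho_{0c}^2)$. Multiplying by $h+h'$ and applying Cauchy–Schwarz gives
$$|F'(x)-F(x)|\lesssim\beta\left(\frac{\bar\rho_cv_c}x\sqrt{F(x)\vee F'(x)}+\bar\rho_c^2\right).$$
Now (5) follows from $|G'-G|\le|F'-F|/(F\vee F'\vee\alpha)$.

**One range of ranks.** Let $\omega$ equal $1$ on $[0,\frac12]$, equal $0$ on $[1,\infty)$, and be linear in between. The function $\chi(y)=\omega(y)-\omega(2y)$ vanishes outside $(\frac14,1)$. Define
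$$u_a(T)=\ell_a(T)\,\chi\big(q_a(T)/\alpha\big),\qquad d_a(T)=\omega\big(4q_a(T)/\alpha\big),$$
$$\mu=\mathbb E_ad_a(T)=\frac{3\alpha}{16},\qquad J(T)=\frac{\mathbb E_0u_0(T)}\mu\in[0,6].$$
Choose $x_*>0$ with $F_W(x_*)=\alpha/4$, and set
$$I_{ac}=\mathbf 1\{q_a\wedge q_a'<\alpha\},\qquad \pi_{ac}=\Big(|\rho_{ac}|+\frac{\bar\rho_c}{\sqrt\alpha}\Big)I_{ac},\qquad B_{ac}(x)=\beta\Big(\frac{\pi_{ac}v_c}x+\pi_{ac}^2\Big).$$
Uniformity of the ranks gives $\mathbb E_aI_{ac}\le2\alpha$. Hence
$$\mathbb E_a\pi_{ac}^2\le6\bar\rho_c^2,\qquad \mathbb E_a\pi_{ac}\le\sqrt{12\alpha}\,\bar\rho_c.\tag{6}$$

We next show that
$$|d_a'-d_a|\lesssim B_{ac}(\tau_a),\qquad |u_a'-u_a|\lesssim B_{ac}(\tau_a\vee x_*).\tag{7}$$
If $I_{ac}=0$, then $d_a,d_a',u_a,u_a'$ all vanish, so assume $I_{ac}=1$. The right side of (5) is then at most $B_{ac}(x)$. Also, $G'$ takes values in $[0,1]$ and is $2\beta$-Lipschitz in $\ln x$. Together with (4), this gives
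$$|G'(\tau_a'\vee x)-G(\tau_a\vee x)|\lesssim B_{ac}(\tau_a\vee x)\qquad(x\ge0).\tag{8}$$

Both $d_a$ and $\chi(q_a/\alpha)$ are Lipschitz functions of $G(\tau_a)$. By (8) with $x=0$, each changes by $O(B_{ac}(\tau_a))$.

The latter is also a Lipschitz function of $G(\tau_a)\vee\frac14=G(\tau_a\vee x_*)$. By (5), $G'(\tau_a')\vee\frac14$ differs from $G'(\tau_a'\vee x_*)$ by $O(B_{ac}(x_*))$. So (8) with $x=x_*$ shows that $\chi(q_a/\alpha)$ changes by $O(B_{ac}(x_*))$ as well.

It remains to bound $\chi(q_a/\alpha)|\ell_a'-\ell_a|$. This term vanishes unless $x_*<\tau_a\le v_a$, and in that case (3) applies. This proves (7).

Integrating (7) over $a$ and using (6) yields
$$|J'-J|\lesssim\beta\left(\frac{\bar\rho_cv_c}{x_*\sqrt\alpha}+\frac{\bar\rho_c^2}\alpha\right).\tag{9}$$

**Bounding the variance.** Let $g_a(T)$ be either $u_a(T)-J(T)d_a(T)$ or $d_a(T)-\mu$. Both are bounded and satisfy $\mathbb E_ag_a(T)=0$. If $d_a\ne0$, then $\tau_a<x_*$ and $I_{ac}=1$, so (9) gives $d_a|J'-J|\lesssim B_{ac}(\tau_a)$. With (7), it follows that
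$$|g_a'-g_a|\lesssim1\wedge B_{ac}(\tau_a).$$

For distinct $a,c\in S$, take $W=S-a-c$. The centering implies
$$\mathbb E\big[g_a(S-a)g_c(S-c)\big]=\mathbb E\big[(g_a(W+c)-g_a(W))\,(g_c(W+a)-g_c(W))\big].$$
In this product the residual sizes $v_a$ and $v_c$ cancel:
$$\big(1\wedge B_{ac}(\tau_a)\big)\big(1\wedge B_{ca}(\tau_c)\big)\le\beta^2\pi_{ac}\pi_{ca}(U_aU_c)^{-1/(2\beta)}+\beta\pi_{ac}^2+\beta\pi_{ca}^2.$$
Each mark satisfies $U^{-1/(2\beta)}\le \mathrm e$ except with probability $m^{-2}$. Using (6) and boundedness, we conclude that
$$\mathbb E\Big(\frac1m\sum_{a\in S}g_a(S-a)\Big)^2\lesssim\frac1m+\beta^2\varrho_{m-2}.\tag{10}$$

**Bounding the bias.** Now take $W=S-c$. If $d_c(W)\ne0$, then $q_c<\alpha$ and $v_c/x_*\le U_c^{-1/(2\beta)}$. We apply (9), the boundedness of $J$, the inequality $1\wedge y^2\le y$, and finally Cauchy–Schwarz:
$$\mathbb E\big[d_c(S-c)\,|J(S)-J(S-c)|\big]\lesssim\frac1{m^2}+\frac\beta{\sqrt\alpha}\mathbb E\big[\bar\rho_c\mathbf 1\{q_c<\alpha\}\big]\le\frac1{m^2}+\beta\sqrt{\varrho_{m-1}}.\tag{11}$$

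**Summing over the ranges.** With $u_a$ and $d_a$ evaluated at $S-a$, we have
$$u_a-\mathbb E_0u_0(S)=\big[u_a-J(S-a)d_a\big]+J(S)\big[d_a-\mu\big]+\big[J(S-a)-J(S)\big]d_a.$$
Averaging over $a$ and applying (10) and (11) gives
$$\mathbb E\Big|\frac1m\sum_{a\in S}u_a(S-a)-\mathbb E_0u_0(S)\Big|\lesssim\beta\sqrt{1/m+\varrho_{m-2}+\varrho_{m-1}}.$$
Sum over $\alpha=2,1,\frac12,\dots,\alpha_0$, where $\alpha_0$ is the first value that is at most $1/m$. There are $O(\ln m)$ terms, and $\sum_\alpha\chi(q/\alpha)=1-\omega(2q/\alpha_0)$ on $[0,1]$. Since the ranks are uniform, the omitted part contributes at most $\alpha_0$ in expectation. ∎

### A.2 Proof of Theorem 1

We first record a standard consequence of matrix concentration.

**Lemma 1.** *Let $\phi_1,\dots,\phi_N$ have norm at most $R$, and let $T$ be a uniformly random subset of $[N]$. For $u>0$, with probability at least $1-N\mathrm e^{-u}$,*
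$$C_{[N]}\preceq4C_T+8uR^2I.$$

*Proof.* Work in the span of the vectors. Let $M=C_{[N]}+8uR^2I$ and $X_a=M^{-1/2}\phi_a\phi_a^\top M^{-1/2}$, so that $\|\sum_aX_a^2\|\le1/(8u)$. Let $\epsilon_a=1$ for $a\in T$ and $\epsilon_a=-1$ otherwise. The matrix Rademacher inequality [22, Theorem 4.1] gives
$$\mathbb P\Big(\lambda_{\min}\Big(\sum_a\epsilon_aX_a\Big)\le-x\Big)\le N\exp\left(-\frac{x^2}{2\|\sum_aX_a^2\|}\right).$$
With $x=\frac12$, the complementary event implies $2C_T-C_{[N]}\succeq-M/2$, which is the claim. ∎

**Reduction to independent features.** Append to every feature an independent $N(0,\varepsilon^2I_{m+1})$ vector. Then $m+1$ features are almost surely linearly independent. For small $\varepsilon$, they have $\bar\kappa\le2k$ with probability at least $1-2/m$.

Whenever the original NTK matrix is invertible, the generalization error and the metric converge to their original values as $\varepsilon\to0$, by dominated convergence. For $j\le m$ samples, that matrix is singular with probability at most $1/m$. Up to an additive $1/m$ in each $\Delta_j$, it therefore suffices to treat the perturbed law.

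By Proposition 1, we need only show that
$$\varrho_j\lesssim\frac{\sqrt k\,\ln m}m\qquad\text{for }j\in\{m-2,m-1\}.\tag{12}$$
Let $|W|=j$ and $V=W+a+c$. Choose $R>0$ with
$$\mathbb P(\|\phi\|>R)\le\frac{\ln m}m\le\mathbb P(\|\phi\|\ge R).$$
Among $m+1$ samples, some feature has norm at least $R$ with probability at least $1-1/m$. By eigenvalue interlacing, the event $E=\{\lambda_{\min}(\Theta_V)\ge R^2/(2k)\}$ has probability at least $1-3/m$.

**Using the least eigenvalue.** Let $A=\Theta_V^{-1}$. Its block on $\{a,c\}$ is the inverse of the Gram matrix of $\psi_a,\psi_c$. Therefore
$$\frac{A_{ac}^2}{A_{aa}}=\frac{\rho_{ac}^2}{s_c^2(1-\rho_{ac}^2)}\ge\frac{\rho_{ac}^2}{s_c^2}.$$
Also $\sum_{i\in V}A_{ai}^2=(A^2)_{aa}\le A_{aa}/\lambda_{\min}(\Theta_V)$. Exchangeability now gives
$$\mathbb E\big[\rho_{ac}^2s_c^{-2}\mathbf 1_E\big]\le\frac{2k}{(j+1)R^2}.\tag{13}$$

**Using the sampling.** Put $\tilde\phi=\phi\,\mathbf 1\{\|\phi\|\le R\}$ and $z=\psi_a/s_a$. The unit vector $z$ is orthogonal to the features in $W$, and $z^\top\phi_c=\rho_{ac}s_c$.

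Let $W'$ consist of $j$ independent copies of $c$. Apply Lemma 1 to $N=2j$ independent truncated features, with $u=\ln(N(N+1)m)$. Condition on $|T|=j$, an event of probability at least $1/(N+1)$. The two halves are then distributed as $(W,W')$. Hence, with probability at least $1-1/m$,
$$\sum_{i\in W'}(z^\top\tilde\phi_i)^2\le8uR^2.$$
Every summand is at most $R^2$, so
$$\mathbb E\big[\rho_{ac}^2s_c^2\,\mathbf 1\{\|\phi_c\|\le R\}\big]\lesssim\frac{R^2\ln m}m.\tag{14}$$

Applying Cauchy–Schwarz to (13) and (14), and adding the probabilities of the excluded events, gives
$$\varrho_j\lesssim\frac{\sqrt{k\ln m}}m+\frac{3+\ln m}m.$$
This proves (12). ∎

### A.3 Proof of Theorem 2

Let $s=\lceil m\sqrt{k_0/k}\rceil$, where $k_0\ge9$ is fixed below. Then $3\ln m\le s\le m$. Put $d=m+s$, and consider
$$\phi\sim N(0,I_d),\qquad b=\phi^\top w_*.$$
These laws are realized by the one-layer network $f(x,\theta)=\theta^\top x$.

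**Membership in the class.** For a standard Gaussian $d\times(m+1)$ matrix, [23, Theorem 1.1] gives absolute constants $C_1\ge1$ and $c_1>0$ with
$$\mathbb P\big(\sigma_{\min}\le\varepsilon(\sqrt d-\sqrt m)\big)\le(C_1\varepsilon)^s+\mathrm e^{-c_1d}.$$
Gaussian concentration gives $\mathbb P(\sigma_{\max}>3\sqrt d)\le \mathrm e^{-d/2}$. Take $\varepsilon=1/(2C_1)$ and $k_0=162/\varepsilon^2$. Since $\sqrt d-\sqrt m\ge s/(3\sqrt m)$, for large $m$ we have
$$\kappa\le k_0(m/s)^2\le k$$
with probability at least $1-1/m$. This holds for every $w_*$.

**The unobserved component.** Give $w_*$ the prior $N(0,I_d/s)$, and let $P$ project onto the span of the training features. The sample depends on $w_*$ only through $Pw_*=w_\infty(S)$. Conditionally on the sample,
$$X=\|(I-P)w_*\|^2\sim\chi_s^2/s.$$
The generalization error equals $H(X)$, where $H(x)=\frac12\mathbb E\min\{x\xi^2,1\}$ and $\xi\sim N(0,1)$. The function $H$ is nondecreasing, and its derivative is bounded below by a positive constant on $(0,2]$.

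By the central limit theorem, each of the events $X\le1-s^{-1/2}$ and $X\ge1+s^{-1/2}$ has probability at least $1/5$ when $m$ is large. Every estimator therefore has Bayes risk $\gtrsim s^{-1/2}\gtrsim k^{1/4}/\sqrt m$. The supremum over $w_*$ is at least the Bayes risk. ∎

### A.4 Proof of Theorem 3

Use the reduction of Appendix A.2. Draw points $1,\dots,m$ and $a$, and let $\rho_{(j)}$ be the partial correlation of $a$ and $j+1$ given $\{1,\dots,j\}$. On the event that these $m+1$ points have $\bar\kappa\le2k$, equation (2) gives
$$\prod_{j=0}^{m-1}(1-\rho_{(j)}^2)=\frac{s_a(S)^2}{\|\phi_a\|^2}\ge\frac{\lambda_{\min}(\Theta_{S+a})}{\|\phi_a\|^2}\ge\frac1{2k}.$$
Thus $\sum_j\rho_{(j)}^2\le\ln(2k)$ on this event. Its complement has probability at most $2/m$, and the sum never exceeds $m$. Hence
$$\sum_{j=0}^{m-1}\varrho_j\le\ln(2k)+2.$$
Squaring Proposition 1 at each sample size $j\in[3,m]$ and summing proves the first claim. The second follows from Markov's inequality over $j$. ∎

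### A.5 Proof of Theorem 4

#### A.5.1 A Moment Inequality on the Cube

**Lemma 2.** *Let $N\ge2$, and let $g_a:\{\pm1\}^N\to[0,1]$ not depend on coordinate $a$. Put*
$$h_{ac}=\tfrac12\big(g_a|_{\epsilon_c=1}-g_a|_{\epsilon_c=-1}\big),\qquad H=\Big(\sum_{a\ne c}h_{ac}^2\Big)^{1/2}.$$
*For uniform $\epsilon$ and $p\ge2$,*
$$\Big\|\sum_a\epsilon_ag_a\Big\|_p\lesssim\sqrt{pN}+p\ln N\,\|H\|_p.$$

*Proof.* Following [16, 17], identify functions on the cube with diagonal matrices on $(\mathbb R^2)^{\otimes N}$. Let $Q_a$ and $P_a$ act on factor $a$ as
$$Q=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad P=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
Thus $Q_a$ represents $\epsilon_a$. The norm $\|X\|_p^p=2^{-N}\operatorname{tr}(X^\top X)^{p/2}$ extends the $L^p$ norm. Define
$$Y=\sum_{a\ne c}P_aP_ch_{ac},$$
and note that $h_{ac}$ acts trivially on factors $a$ and $c$.

We first show that $\|Y\|_p\lesssim p\|H\|_p$. The noncommutative Khintchine inequality [24] states that, for matrices $X_i$ and independent signs $\sigma_i$,
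$$\Big(\mathbb E\Big\|\sum_i\sigma_iX_i\Big\|_p^p\Big)^{1/p}\lesssim\sqrt p\,\max\Big\{\Big\|\Big(\sum_iX_i^\top X_i\Big)^{1/2}\Big\|_p,\ \Big\|\Big(\sum_iX_iX_i^\top\Big)^{1/2}\Big\|_p\Big\}.$$
For a uniformly random $I\subseteq[N]$, we have $Y=4\,\mathbb E_I\sum_{a\in I}P_aB_a$, where $B_a=\sum_{c\notin I}P_ch_{ac}$. Fix $I$. Conjugating by products of the $Q_a$ with $a\in I$ changes the signs of the summands arbitrarily and preserves the norm. Hence
$$\Big\|\sum_{a\in I}P_aB_a\Big\|_p\lesssim\sqrt p\,\Big\|\Big(\sum_{a\in I}B_a^2\Big)^{1/2}\Big\|_p=\sqrt p\,\Big\|\sum_{c\notin I}X_c\Big\|_p,$$
where $X_c$ is the block column $(P_ch_{ac})_{a\in I}$.

The signs of the $X_c$ can be changed in the same way. We have $\sum_cX_c^\top X_c\preceq H^2$. The matrix $\sum_cX_cX_c^\top$ has blocks $\sum_ch_{ac}h_{a'c}$. It is therefore a direct sum over $\epsilon$ of positive semidefinite matrices of trace at most $H(\epsilon)^2$. A second application of the Khintchine inequality gives $\|Y\|_p\lesssim p\|H\|_p$.

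Next, conjugate every factor by the rotation that maps $Q$ to $Q\cos\vartheta-P\sin\vartheta$ and $P$ to $Q\sin\vartheta+P\cos\vartheta$. Let $Y_\vartheta$ be the diagonal part of the image of $Y$, so that $\|Y_\vartheta\|_p\le\|Y\|_p$. In terms of the Fourier expansions $g_a=\sum_A\hat g_a(A)\epsilon_A$,
$$Y_\vartheta=\sum_a\sum_{A\ne\emptyset}|A|\sin^2\vartheta\,\cos^{|A|-1}\vartheta\ \hat g_a(A)\,\epsilon_a\epsilon_A.$$
Consequently,
$$\sum_a\epsilon_ag_a=\sum_a\epsilon_a\mathbb Eg_a+\int_0^{\pi/2}\frac{Y_\vartheta}{\sin\vartheta}\,d\vartheta.$$
The first sum has $L^p$ norm at most $\sqrt{pN}$. Multiplying Fourier coefficients of degree $i$ by $\cos^i\vartheta$ is an averaging operation, so $|Y_\vartheta|\le N^2\sin^2\vartheta$. The integral over $[0,1/N]$ is therefore at most $1/2$ in absolute value. The rest has norm $\lesssim\ln N\,\|Y\|_p$. ∎

#### A.5.2 Sensitivity of the Predictions

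For $\zeta\in\mathbb C\setminus\mathbb R$, put $\Omega=1+(1+|\zeta|)/|\operatorname{Im}\zeta|$. Then $x+1\le\Omega|x-\zeta|$ for all $x\ge0$. Define
$$G_T=(C_T-\zeta I)^{-1},\qquad w^\zeta_T=G_T\Phi_T^\top b_T,\qquad D_c(T)=w^\zeta_{T\cup\{c\}}-w^\zeta_{T\setminus\{c\}}.$$

**Lemma 3.** *Let $\gamma\ge1$. Suppose that $\|\phi_a\|^2\le\gamma$ and $|b_a|\le1$ for all $a\in[N]$, and that $S\subseteq[N]$ satisfies $C_{[N]}\preceq4C_S+\gamma I$. Then*
$$\sum_{a\ne c}\big|\phi_a^\top D_c(S\setminus\{a\})\big|^2\lesssim\Omega^6\gamma^3N.$$

*Proof.* Let $r_c(T)=b_c-\phi_c^\top w_T^\zeta$, and let $T\triangle c$ be $T$ with the membership of $c$ reversed. The normal equations give
$$D_c(T)=G_{T\triangle c}\,\phi_c\,r_c(T).$$
Write $\|v\|_T^2=v^*(C_T+I)v$. For real $y$, we have $\|G_Ty\|_T^2\le\Omega^2y^\top(C_T+I)^{-1}y$. Thus $\|G_T\phi_c\|_T^2\le\Omega^2\gamma$ always, and $\|G_T\phi_c\|_T^2\le\Omega^2$ when $c\in T$. Likewise, $\|w_S^\zeta\|_S^2\le\Omega^2N$.

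For $T=S$ or $T=S\triangle c$, the hypotheses imply
$$\sum_{a\in T}|\phi_a^\top v|^2\le\|v\|_T^2,\qquad\sum_{a\in[N]}|\phi_a^\top v|^2\le5\gamma\|v\|_T^2.$$
It follows that $\sum_{c\in S}|r_c(S)|^2\le4\Omega^2N$ and $\sum_{c\notin S}|r_c(S)|^2\le12\gamma\Omega^2N$. Hence $\sum_c\|D_c(S)\|_{S\triangle c}^2\le16\Omega^4\gamma N$. For $Y_{ac}=\phi_a^\top D_c(S)$, this gives
$$\sum_{a\in S}\sum_{c\ne a}|Y_{ac}|^2\le16\Omega^4\gamma N,\qquad\sum_{a\ne c}|Y_{ac}|^2\le80\Omega^4\gamma^2N.\tag{15}$$
The second bound handles the terms with $a\notin S$.

For $a\in S$, let $T=(S-a)\triangle c$. We have $r_c(S-a)=r_c(S)+Y_{ca}$, and the resolvent identity gives $\phi_a^\top G_T=(1+\phi_a^\top G_T\phi_a)\phi_a^\top G_{T+a}$. Therefore
$$\phi_a^\top D_c(S-a)=(1+\phi_a^\top G_T\phi_a)\,Y_{ac}+(\phi_a^\top G_T\phi_c)\,Y_{ca}.$$
The first coefficient has modulus at most $2\Omega\gamma$. The second has modulus at most $\Omega\gamma$ if $c\in S$, and at most $\Omega\sqrt\gamma$ if $c\notin S$. Use the second bound of (15) in this last case and the first bound in the other two. ∎

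**Lemma 4.** *For every integer $t\ge1$, there is a complex measure $\nu$ on $\mathbb C\setminus\mathbb R$ with $\int\Omega^3\,d|\nu|\lesssim\ln(2t)$ such that $\Psi(x)=\int(x-\zeta)^{-1}d\nu(\zeta)$ is real on $\mathbb R$ and*
$$\Psi(x)=\frac{1-(1-x/t)^t}x\qquad\text{on }[0,t].$$

*Proof.* We use the Helffer–Sjöstrand construction [25]. Let $\langle x\rangle=\sqrt{1+x^2}$ and $g(x)=(1-x/t)^t$.

For $j\le5$, we have $|g^{(j)}(x)|\lesssim \mathrm e^{-x/6}$ on $[-1,3t/2]$. This is immediate when $t<10$ or $x<0$. Otherwise it follows from $|g^{(j)}(x)|\le|1-x/t|^{t-j}$ and $|1-x/t|\le \mathrm e^{-x/(3t)}$. Hence the $j$th derivative of
$$\frac{1-g(x)}x=-\int_0^1g'(yx)\,dy$$
is $O(\langle x\rangle^{-j-1})$ on this interval for $j\le4$.

Multiply this function by a fixed smooth cutoff that rises on $[-1,0]$, and by a fixed smooth cutoff in $x/t$ that falls on $[1,3/2]$. The resulting function $\Psi$ obeys the same derivative bounds. Take a smooth $\chi$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$, and set
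$$\widetilde\Psi(x+iy)=\chi\Big(\frac y{\langle x\rangle}\Big)\sum_{j=0}^3\Psi^{(j)}(x)\frac{(iy)^j}{j!}.$$
The Cauchy–Pompeiu formula represents $\Psi$ with $d\nu=\pi^{-1}\bar\partial\widetilde\Psi\,dx\,dy$. On the support, $|y|\le2\langle x\rangle$, $|\bar\partial\widetilde\Psi|\lesssim|y|^3\langle x\rangle^{-5}$ and $\Omega\lesssim\langle x\rangle/|y|$. Thus
$$\int\Omega^3d|\nu|\lesssim\int_{-1}^{3t/2}\frac{dx}{\langle x\rangle}\lesssim\ln(2t).\qquad∎$$

#### A.5.3 Deriving the Bound

**A fixed time.** Put $h=\eta/m$. Fix $t$ and $R$, and suppose first that $\|\phi\|\le R$ and $|b|\le1$ almost surely. We show that, with probability at least $1-\delta$, the condition $h\lambda_{\max}\le1$ implies
$$\big|\mathcal L_{\mathcal D}(f_t^{\rm lin})-\mathcal M_{\rm LOO}(t)\big|\lesssim\frac{(1+htR^2)^{3/2}\ln^6(mt/\delta)}{\sqrt m}.\tag{16}$$

Multiply the features by $\sqrt{ht}$ and replace the step $h$ by $1/t$. This leaves all predictions unchanged. In these units, define for every set $T$
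$$\tilde w_T=\Psi(C_T)\Phi_T^\top b_T=\int w_T^\zeta\,d\nu(\zeta).$$
Under the condition on $\lambda_{\max}$, every subset $T$ of the training set has $\|C_T\|\le t$, so $\tilde w_T=w_t(T)$. It therefore suffices to prove (16) for $\tilde w$.

Draw $N=2m$ independent points and independent signs $\epsilon$. Let $S=\{a:\epsilon_a=1\}$, and define
$$g_a=\ell\big(b_a-\phi_a^\top\tilde w_{S\setminus\{a\}}\big),\qquad Z=\sum_a\epsilon_ag_a.$$
Take $p=\ln(6m/\delta)$, $u=2p\ln N$ and $\gamma=1+8uhtR^2$, and condition on the points. By Lemmas 1, 3 and 4 and Minkowski's inequality, the function $H$ of Lemma 2 satisfies
$$H\lesssim\gamma^{3/2}\sqrt N\ln(2t)$$
with probability at least $1-N\mathrm e^{-u}$. Always $H\le N$, and $N(N\mathrm e^{-u})^{1/p}\le1$, so the same bound holds for $\|H\|_p$. Lemma 2 now gives
$$\|Z\|_p\lesssim(1+htR^2)^{3/2}\sqrt m\,\ln^6(mt/\delta).$$

By Markov's inequality, $|Z|$ exceeds $\mathrm e$ times this bound with probability at most $\mathrm e^{-p}$. Conditionally on $|S|=m$, that probability is at most $(2m+1)\mathrm e^{-p}\le\delta/2$. Under this conditioning, $S$ and its complement are independent samples of size $m$. Moreover, $Z/m$ is the leave-one-out error minus the average loss of $\tilde w_S$ on the complement. Hoeffding's inequality for that average proves (16).

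**Removing the bounds on the distribution.** For all integers $t\ge1$ and $j\ge0$, let $R^2=2^j/(ht)$. Replace every point with $\|\phi\|>R$ or $|b|>1$ by $(0,0)$. Apply (16) to the resulting law with failure probability $\delta/(8t^2(j+1)^2)$. These probabilities sum to less than $\delta/2$.

Let $\hat R^2=\max_a\Theta_{aa}$ and $\varepsilon=\ln(4/\delta)/m$. Outside a further event of probability $\delta/2$, both of the following hold:

- The set $\{\|\phi\|>\hat R\}$ has mass at most $\varepsilon$.
- If $|b_a|\le1$ throughout $S$, then the set $\{|b|>1\}$ has mass at most $\varepsilon$.

For each $t$, choose the least $j$ with $R\ge\hat R$. The replacement leaves $S$ unchanged and changes the generalization error by at most $2\varepsilon$. Also, $htR^2\le1+2ht\hat R^2$.

**Large times.** We may assume $\kappa_t\le m$, since otherwise the theorem is trivial. Let $t_0=\lceil2\ln m/(h\lambda_{\min})\rceil$, with $t_0=\infty$ if $\lambda_{\min}=0$, and let $t'=t\wedge t_0$. Then $t'\le3t_*\ln m$ and $ht'\hat R^2\le3\kappa_t\ln m$. The chosen index at time $t'$ is therefore $j\lesssim\ln m$. So the preceding step bounds the error at time $t'$ by the right side of Theorem 4.

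If $t>t_0$, then $\kappa_t=\hat R^2/\lambda_{\min}$. For every $T\subseteq S$,
$$w_t(T)=\Phi_T^\top\Theta_T^{-1}\big(I-(I-h\Theta_T)^t\big)b_T.$$
Eigenvalue interlacing gives
$$\hat R\,\|w_t(T)-w_{t_0}(T)\|\le\sqrt{\kappa_tm}\,(1-h\lambda_{\min})^{t_0}\le1/m.$$
Passing from $t_0$ to $t$ thus changes the metric by at most $1/m$ and the generalization error by at most $1/m+\varepsilon$. Both are absorbed in the stated bound. ∎
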